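\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}

\begin{document}

\title{Reproducing and Forecasting the Output of a Stationary Quantum Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary quantum source emits $d$-level systems whose joint state is translation invariant and otherwise unknown. For every $\epsilon>0$ we construct a randomized scheme which measures the systems one at a time and sends only classical messages. From these a receiver emits an infinite stream that is within trace distance $\epsilon$ of the source, or of its time reversal, for every stationary source. Each output is released at a fixed finite time, and for $\epsilon\le1/2$ these times must grow at least exponentially. No sequential device achieves exact reversal if $d\ge4$, and none produces a two-sided stream with error at most $1/7$, although both tasks can be done exactly for classical sources. We also construct source-independent channels which append the next system to the first $n$ with fidelity tending to one. Along fixed times of tower growth the product of all the fidelities is at least $e^{-\epsilon}/d$. The constant $1/d$ is optimal, and tower growth is necessary for any positive uniform bound.
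\end{abstract}

\section{Introduction}

Cover \cite{Cover} asked how well the conditional probability of the next output of an unknown stationary process can be estimated from one sample. If the sample grows into the past, almost surely consistent estimates exist (Ornstein \cite{Ornstein}). If it grows into the future they do not (Bailey \cite{Bailey}, Ryabko \cite{Ryabko}), though convergence in probability is possible (Morvai, Yakowitz, Algoet \cite{MYA}). Morvai \cite{Morvai} recovered almost sure consistency by forecasting only at stopping times: he waits until the whole word seen up to the previous stopping time appears again. (See Morvai and Weiss \cite{MW03,MW05} for a faster scheme on a smaller class and for limitations.)

His proof rests on a lemma of independent interest. The nested words fit together into a left-infinite sequence which has exactly the law of the unobserved past. So an observer who reads forward can write out a perfect sample of the time-reversed process without knowing its law.

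This method stores a word and compares it with later words. We ask what remains when the source emits quantum systems, which cannot be copied or compared without damage. Our only assumptions are that each system is finite dimensional and that the source is stationary.

\bigskip
\noindent
{\bf Question 1} {\it Given $\epsilon>0$, is there a scheme which measures the emitted systems and, from the outcomes alone, releases new systems one after another, so that for every stationary source the whole infinite output is within trace distance $\epsilon$ of the time-reversed source, or of the source itself?}

\bigskip
\noindent
For independent copies of one state this is easy: estimate the state with rapidly increasing accuracy. In general there is no rate in the ergodic theorem, so an estimate may be contradicted much later, and a released system cannot be taken back. Our main result, Theorem~\ref{thm:copy}, says that the answer is nevertheless yes.

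Thus a laboratory can describe any stationary stream over a telephone line to any number of listeners. Each of them produces a stream which no experiment, however long, distinguishes from the original with advantage greater than $\epsilon$. The listeners' streams are correlated, and they do not inherit the entanglement of the original with other systems. The no-broadcasting theorem \cite{Barnum} is respected because the scheme is approximate and consumes many inputs per output. The result also applies to classical processes observed through known invertible noise.

\bigskip
\noindent
{\bf Question 2} {\it Can the error be made zero? Can the output be made two-sided?}

\bigskip
\noindent
For classical sources both are possible. For quantum sources Theorem~\ref{thm:no} rules out exact reversal in dimension at least four, and rules out two-sided output with small error in every dimension. This holds even for devices with a quantum memory and stopping times of their own choice.

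Finally we return to forecasting. Here the forecaster must produce the next system, properly correlated with those already received.

\bigskip
\noindent
{\bf Question 3} {\it Is there a forecaster whose loss tends to zero for every stationary quantum source, and is summable along suitable times?}

\bigskip
\noindent
Theorem~\ref{thm:forecast} gives one. Its total loss along times of tower growth is at most $\log d+\epsilon$, while even a single forecast must lose $\log d$ on some source. For classical sources summability gives almost sure consistency, so this contains an affirmative answer to Morvai's question. Theorem~\ref{thm:growth} concerns the growth of the times in both problems.

Several ingredients come from earlier work. The proof of Theorem~\ref{thm:copy} uses a random averaging scale, as in Drucker \cite{Drucker} and Qiao and Valiant \cite{QV}, and random rounding, as in the theory of calibration \cite{KF}. It passes through an informationally complete measurement, as do Caves, Fuchs and Schack \cite{CFS}. Fawzi, Kueng, Markham and Oufkir \cite{FKMO} learn the state of a test system, conditioned on calibration data, in a finite sample of dependent systems. What is new here is a hierarchy of estimates that are all calibrated at once, so that they can be glued into one state of an infinite chain.

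The closest work to Theorem~\ref{thm:forecast} is that of Hiroka, Hsieh and Shirakawa \cite{HHS}. They obtain a quantum form of Solomonoff induction by applying a rotated Petz map built from a time-bounded universal density matrix. The idea of forecasting with the recovery map of a universal state is theirs. A stationary source need not have a finite description, so we use a different state, in the spirit of universal compression \cite{KY}. Averaging over window lengths is classical; see Han, Jiang and Wu \cite{HJW}.

\section{Reproducing a Stationary Quantum Source from Measurements}

Every site $t\in\mathbb Z$ carries a copy of $\mathbb C^d$, $d\ge2$. A {\it stationary source} is a family of density matrices $\rho_I$, for finite $I\subset\mathbb Z$, which is consistent under partial traces and invariant under shifts. It is {\it classical} if all $\rho_I$ are diagonal in the standard basis. Only the sites $1,2,\dots$ are observed. Write $\rho_n$ for the state of the sites $1,\dots,n$, and $\check\rho_n$ for the state of the sites $0,-1,\dots,-n+1$ in this order. The $\check\rho_n$ define the {\it reversed source}, which is also stationary. Put
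$$
\Delta(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad
F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2,\qquad
\beta=(2-2\sqrt F)^{1/2}.
$$
We use the following standard facts \cite{Watrous}. The function $\beta$ is a metric, channels do not increase it, and $\Delta\le\beta\le\sqrt{2\Delta}$. By Uhlmann's theorem, given states $\rho_A$ and $\tau_{AB}$, there is an extension $\rho_{AB}$ of $\rho_A$ with $\beta(\rho_{AB},\tau_{AB})=\beta(\rho_A,\tau_A)$.

We begin with a classical construction. Fix a finite alphabet $\mathcal Y$ and numbers $0<\alpha<1$ and $c\ge2$. Starting from $\lambda_0=0$ and $\ell_1=1$, define for $k=1,2,\dots$
\begin{gather*}
\mathcal W_k=\mathcal Y^{\ell_k}\times\mathcal H_1\times\dots\times\mathcal H_{k-1},\qquad s_k=|\mathcal W_k|,\qquad \gamma_k=\alpha c^{-\ell_k}/40,\\
Q_k=\lceil s_k/\gamma_k\rceil,\qquad r_k=\lceil Q_k/\gamma_k\rceil,\qquad J_k=\lceil s_kr_k/\gamma_k^2\rceil,\\
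\mathcal H_k=\{0,\dots,Q_k\}^{\mathcal W_k},\qquad \ell_{k+1}=\ell_k+\lceil\log_2|\mathcal H_k|\rceil,\\
a_k=\ell_k+\lambda_{k-1},\qquad \lambda_k=a_k(1+r_k^{J_k}).
\end{gather*}
The seed $U=(i_k,u_k)_{k\ge1}$ consists of independent variables, with $i_k$ uniform on $\{1,\dots,J_k\}$ and $u_k$ uniform on $[0,1)$. Put $m_k=a_kr_k^{i_k}$ and $m'_k=m_k/r_k$.

Let $\{Y_t\}_{t\in\mathbb Z}$ be a stationary $\mathcal Y$-valued process independent of $U$. With $e_w$ denoting the point mass at $w$, define recursively
\begin{align*}
Z_k(t)&=(Y_t,Y_{t-1},\dots,Y_{t-\ell_k+1}),\\
W_k(t)&=(Z_k(t),H_1(t),\dots,H_{k-1}(t)),\\
T_k(t,m)&=\frac1m\sum_{v=t+\ell_k}^{t+\ell_k+m-1}e_{W_k(v)},\\
H_k(t)&=\lfloor Q_kT_k(t,m_k)+u_k\rfloor\in\mathcal H_k,
\end{align*}
where the last line is read coordinatewise. Thus $H_k(t)$ is a rounded table of how often each word occurs together with each value of the earlier tables. By induction it is a function of $U$ and $Y_{t+1},\dots,Y_{t+\lambda_k}$.

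The $k$th {\it message} is $H_k(0)$. In this table take the entries whose last $k-1$ indices are $H_1(0),\dots,H_{k-1}(0)$, and normalize them to a probability vector $\pi_k$ on $\mathcal Y^{\ell_k}$. If they all vanish, let $\pi_k$ be uniform. Put $\mathcal G=\sigma(U,H_1(0),H_2(0),\dots)$. The next lemma says that $\pi_k$ remains a good description of the past after all later messages are known.

\begin{lemma}\label{lem:cal}
For every stationary $\mathcal Y$-valued process and every $k\ge1$,
$$
E\,\bigl\|P(Z_k(0)\in\cdot\mid\mathcal G)-\pi_k\bigr\|_1\le\alpha c^{-\ell_k}.
$$
\end{lemma}
{\sc Proof}
Fix $k$ and put $V(t)=(H_j(t))_{j\ge k}$.

We first show that $V$ changes slowly. Let $0\le v<\ell_k+m'_k$ and $j\ge k$. Then $v\le2m'_k\le2m_j/r_j$, so
$$
\|T_j(v,m_j)-T_j(0,m_j)\|_1\le 2v/m_j\le4/r_j.
$$
Given $i_1,i_2,\dots$, the variable $u_j$ is independent of these two tables. For real $x$ and $x'$ we have $P(\lfloor x+u_j\rfloor\ne\lfloor x'+u_j\rfloor)\le|x-x'|$. Summing over coordinates and over $j$ gives
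\begin{equation}\label{eq:slow}
P(V(v)\ne V(0)\mid i_1,i_2,\dots)\le\sum_{j\ge k}\frac{4Q_j}{r_j}\le\sum_{j\ge k}4\gamma_j\le8\gamma_k.
\end{equation}

Next we compare the scales $m'_k$ and $m_k$. Condition on $(i_j,u_j)_{j<k}$. Then $W_k$ is stationary and independent of $i_k$. For nonrandom $m$ put $f(m)=E\|T_k(0,m)\|_2^2\in[0,1]$. The table $T_k(0,r_km)$ is the mean of the $r_k$ identically distributed tables $T_k(bm,m)$, $0\le b<r_k$. Therefore
$$
\frac1{r_k}\sum_{b=0}^{r_k-1}E\|T_k(bm,m)-T_k(0,r_km)\|_2^2=f(m)-f(r_km).
$$
Keep only the term $b=0$, put $m=a_kr_k^{i-1}$, and average over $1\le i\le J_k$. The right side telescopes, and we get $E\|T_k(0,m'_k)-T_k(0,m_k)\|_2^2\le r_k/J_k$. Remove the conditioning and let $q=H_k(0)/Q_k$. By the Cauchy--Schwarz inequality and the size of the rounding error,
\begin{equation}\label{eq:scales}
E\|T_k(0,m'_k)-q\|_1\le\sqrt{s_kr_k/J_k}+s_k/Q_k\le2\gamma_k.
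\end{equation}

Let $p$ be the conditional law of $W_k(0)$ given $(U,V(0))$. The vector of signs of $p-q$ is a function $\phi(U,V(0))\in[-1,1]^{\mathcal W_k}$, and
$$
E\|p-q\|_1=E\langle\phi(U,V(0)),e_{W_k(0)}-q\rangle .
$$
Given $U$, the process $(V(t),W_k(t))$ is stationary. Together with (\ref{eq:slow}) this yields
\begin{align*}
E\langle\phi(U,V(0)),e_{W_k(0)}\rangle
&=E\,\frac1{m'_k}\sum_{v=\ell_k}^{\ell_k+m'_k-1}\langle\phi(U,V(v)),e_{W_k(v)}\rangle\\
&\le E\langle\phi(U,V(0)),T_k(0,m'_k)\rangle+16\gamma_k.
\end{align*}
By (\ref{eq:scales}), $E\|p-q\|_1\le18\gamma_k$.

It remains to condition on the earlier messages $K=(H_1(0),\dots,H_{k-1}(0))$. Write points of $\mathcal W_k$ as $(z,h)$. Write $p(h)$ and $q(h)$ for sums over $z$, and $p(\cdot|h)$ and $q(\cdot|h)$ for the normalized rows. We have $P(Z_k(0)\in\cdot\mid\mathcal G)=p(\cdot|K)$ and $\pi_k=q(\cdot|K)$. For each $h$, also when $q(h)=0$,
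$$
p(h)\|p(\cdot|h)-q(\cdot|h)\|_1\le\|p(\cdot,h)-q(\cdot,h)\|_1+|p(h)-q(h)|.
$$
Given $(U,V(0))$, the probability that $K=h$ is $p(h)$. Summing over $h$, we see that the expectation in the lemma is at most $2E\|p-q\|_1\le36\gamma_k$. This proves Lemma~\ref{lem:cal}.

\bigskip
\noindent
Now fix an informationally complete measurement on one site. This is a finite family $\{M_y\}_{y\in\mathcal Y}$ of positive semidefinite matrices which sum to the identity and span all $d\times d$ matrices. There are Hermitian matrices $D_y$ with $A=\sum_y\tr(AM_y)D_y$ for every matrix $A$. Put $\kappa=\max(1,\max_y\|D_y\|_1)$. For a real vector $\mu$ indexed by $\mathcal Y^n$ let
$$
\mathcal D(\mu)=\sum_y\mu(y)\,D_{y_1}\otimes\dots\otimes D_{y_n},
\qquad\mbox{so that}\quad\|\mathcal D(\mu)\|_1\le\kappa^n\|\mu\|_1.
$$
If $\mu$ is the law of the outcomes when each site of an $n$-site state is measured, then $\mathcal D(\mu)$ is that state.

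Measuring every site of a stationary source would give a stationary process $\{Y_t\}_{t\in\mathbb Z}$. The scheme sees only $Y_1,Y_2,\dots$; the other variables serve in the analysis. Define
$$
\sigma_n=\mathcal D\bigl(P((Y_0,\dots,Y_{-n+1})\in\cdot\mid\mathcal G)\bigr).
$$
If $\mathcal G$ is replaced by $\sigma(Y_1,\dots,Y_N)$, this formula gives the state of the sites $0,\dots,-n+1$ after the sites $1,\dots,N$ have been measured. Those matrices are density matrices, and each is a marginal of the next. Both properties persist as $N\to\infty$, by martingale convergence. They also persist under conditional expectation onto $\mathcal G\subset\sigma(U,Y_1,Y_2,\dots)$. So almost surely the $\sigma_n$ form a consistent family of states, and $E\sigma_n=\check\rho_n$. They describe the unobserved half of the chain given the seed and the messages.

\begin{theorem}\label{thm:copy}
Let $0<\epsilon<1$ and fix an informationally complete measurement. There are nonrandom times $t_1\le t_2\le\dots$ and states $\hat\rho_n$ on $n$ sites with the following properties. The state $\hat\rho_n$ is determined by $Y_1,\dots,Y_{t_n}$ and an independent random seed, its first $n-1$ sites are in the state $\hat\rho_{n-1}$, and for every stationary source
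\begin{equation}\label{eq:main}
E\sup_n\Delta(\hat\rho_n,\sigma_n)\le\epsilon,\qquad\mbox{and hence}\qquad\sup_n\Delta(E\hat\rho_n,\check\rho_n)\le\epsilon.
\end{equation}
There is a second scheme of the same kind for which $\sup_n\Delta(E\hat\rho_n,\rho_n)\le\epsilon$ for every stationary source. In both schemes a receiver who gets only classical messages can release its $n$th site at time $t_n$, so that for every $n$ the first $n$ released sites are in the state $E\hat\rho_n$.
\end{theorem}
{\sc Proof}
Use the construction above with $\alpha=\epsilon^2/8$ and $c=4\kappa$. Let $\tau_k$ be a density matrix nearest to $\mathcal D(\pi_k)$ in trace norm. Since $\sigma_{\ell_k}$ is a density matrix, Lemma~\ref{lem:cal} gives
$$
E\|\tau_k-\sigma_{\ell_k}\|_1\le2E\|\mathcal D(\pi_k)-\sigma_{\ell_k}\|_1\le2\alpha4^{-\ell_k}.
$$
Hence
\begin{equation}\label{eq:tau}
E\beta(\tau_k,\sigma_{\ell_k})\le\tfrac12\,\epsilon\,2^{-\ell_k}.
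\end{equation}

The $\tau_k$ need not be consistent, so we correct them. Put $\hat\rho_1=\tau_1$. For $k\ge2$ let $\tau'_k$ be the marginal of $\tau_k$ on its first $\ell_{k-1}$ sites. By Uhlmann's theorem choose an extension $\hat\rho_{\ell_k}$ of $\hat\rho_{\ell_{k-1}}$ with
$$
\beta(\hat\rho_{\ell_k},\tau_k)=\beta(\hat\rho_{\ell_{k-1}},\tau'_k).
$$
These choices are made once for each of the finitely many values of the first $k$ messages. For $\ell_{k-1}<n\le\ell_k$, where $\ell_0=0$, let $\hat\rho_n$ be the marginal of $\hat\rho_{\ell_k}$ on its first $n$ sites, and put $t_n=\lambda_k$.

The $\sigma_n$ are consistent, so $\beta(\tau'_k,\sigma_{\ell_{k-1}})\le\beta(\tau_k,\sigma_{\ell_k})$. Two uses of the triangle inequality give
$$
\beta(\hat\rho_{\ell_k},\sigma_{\ell_k})\le\beta(\hat\rho_{\ell_{k-1}},\sigma_{\ell_{k-1}})+2\beta(\tau_k,\sigma_{\ell_k}).
$$
Therefore $\sup_n\Delta(\hat\rho_n,\sigma_n)\le2\sum_k\beta(\tau_k,\sigma_{\ell_k})$, and (\ref{eq:main}) follows from (\ref{eq:tau}).

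For the second scheme, reverse twice. At time $t_n$ draw a symbol $Y'_n$, using fresh randomness, in such a way that given the $\hat\rho_j$ the word $Y'_1,\dots,Y'_n$ has the law of the outcomes of measuring $\hat\rho_n$. This can be done sequentially because the $\hat\rho_j$ are consistent. By (\ref{eq:main}), the unconditional law of this word is within $\epsilon$ in total variation of the law obtained by measuring the reversed source. Feed $Y'$ into an independent copy of the first scheme. Its $n$th state is known at time $t_{t_n}$. The mean of that state is within $\epsilon$ of the mean it would have on the reversed source, and the latter is within $\epsilon$ of $\rho_n$. Replace $\epsilon$ by $\epsilon/2$.

Finally, the receiver keeps a memory which, given the messages so far, purifies the state $\hat\rho_{n-1}$ of the released sites. A purification of $\hat\rho_n$ is also a purification of $\hat\rho_{n-1}$. So it can be reached by an isometry from the memory into a new site and a new memory. The receiver applies this isometry at time $t_n$ and releases the new site. This proves Theorem~\ref{thm:copy}.

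\bigskip
\noindent
The argument has a classical case. Suppose a finite-valued stationary process is observed through a known memoryless channel whose transition matrix $P(y|x)$ has linearly independent rows. The diagonal matrices $M_y=\operatorname{diag}(P(y|x))_x$ span all diagonal matrices, and this is all the proof needs for classical sources. So from the noisy observations one can generate, with nonrandom delays, a process whose law on the whole half line is within $\epsilon$ in total variation of the law of the clean process.

\section{Exact and Two-Sided Reproduction}

For classical sources Morvai's lemma gives exact reversal, with random stopping times. A variant gives an exact two-sided sample. To extend the current word to the right, read the symbol after it. To extend it to the left, move to its next occurrence and read the symbol before that. The law is preserved because first return maps preserve measure.

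A {\it sequential device} reads the sites $1,2,\dots$ one at a time. At each step it may apply any quantum operation, including measurements, to its memory and the new site. Depending on the outcomes it may release output sites, which it never touches again. We require that for every stationary source it release infinitely many sites with probability one.

\begin{theorem}\label{thm:no}
{\rm(a)} Let $d\ge4$. There is no sequential device whose first $n$ outputs are in the state $\check\rho_n$ for every $n$ and every stationary source.

\noindent
{\rm(b)} Let $d\ge2$, and place the outputs of a sequential device at the positions $0,1,-1,2,-2,\dots$. There are a stationary source and a finite interval $I$ such that the state of the outputs in $I$ is at distance $\Delta>1/7$ from $\rho_I$.
\end{theorem}
{\sc Proof}
(a) Suppose there is such a device. Embed two qubits $A_t,B_t$ in site $t$, and let
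$$
\varphi=\sqrt{2/3}\,|00\rangle+\sqrt{1/3}\,|11\rangle,\qquad
\varphi'=\sqrt{2/3}\,|01\rangle+\sqrt{1/3}\,|10\rangle.
$$
These states have the same marginal $\mu$ on the first qubit and different marginals $\nu,\nu'$ on the second.

Let $\theta$ be the number of sites read before the first output is released. Fix $n\ge0$. Feed the device a state $x$ on $A_1,\dots,A_n$ and the state $\mu^{\otimes n}$ on $B_1,\dots,B_n$. Keep the event $\theta=n$, compress the first output to the two-qubit subspace, and discard its qubit $B$. This defines a completely positive map $x\mapsto\Psi_n(x)$ into the matrices on one qubit.

Take $N>n$ and consider the stationary source in which the pairs $(B_{t-N},A_t)$ are independent and in the state $\varphi$. The qubits $A_1,\dots,A_n$ are paired with unobserved qubits, which together form a system $R$. The qubits $B_1,\dots,B_n$ are independent of these pairs and have the state $\mu^{\otimes n}$.

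By exactness, qubit $B$ of output $N+1$ and qubit $A$ of output $1$ are jointly in the pure state $\varphi$. A system in a pure state is uncorrelated with everything else, in particular with $(\theta,R)$. Hence
$$
(\id_R\otimes\Psi_n)(|\varphi\rangle\langle\varphi|^{\otimes n})=\chi_R\otimes\nu
$$
for some matrix $\chi_R$. The vector $\varphi^{\otimes n}$ has full Schmidt rank, so the range of $\Psi_n$ consists of multiples of $\nu$. The same argument with $\varphi'$ shows that it consists of multiples of $\nu'$. Thus $\Psi_n=0$ for every $n$.

On the source with independent sites in the state $\nu\otimes\mu$, the first output must lie in the two-qubit subspace. So $P(\theta=n)=\tr\Psi_n(\nu^{\otimes n})=0$ for every $n$, and the device never releases a site. This is a contradiction.

\medskip
\noindent
(b) Suppose the distance is at most $1/7$ for all sources and intervals. Put $\mathsf Z=|0\rangle\langle0|-|1\rangle\langle1|$ and $\mathsf X=|0\rangle\langle1|+|1\rangle\langle0|$, and fix a small $\eta>0$. On the constant source with every site in the state $|x\rangle$, $x\in\{0,1\}$, the first output satisfies $(-1)^x\langle\mathsf Z\rangle\ge5/7$. Choose $N\ge1$ so that on both constant sources $\theta\le N$ with probability at least $1-\eta$.

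Take an integer $L>N/\eta$. Choose $j$ uniformly from $\{0,\dots,L-1\}$, and cut $\mathbb Z$ into the translates of $I_j=[-j,L-1-j]$ by multiples of $L$. Put the blocks independently into the state $(|0\rangle^{\otimes L}+|1\rangle^{\otimes L})/\sqrt2$. The average over $j$ is a stationary source.

With probability at least $1-\eta$ the sites $0,\dots,N$ lie in one block. In that case, if the unobserved site $0$ is measured and shows $x$, the first $N$ inputs are those of the corresponding constant source. The runs with $\theta\le N$ then contribute at least $5/7-\eta$ to $(-1)^x\langle\mathsf Z\rangle$, and the other runs contribute at least $-\eta$. Let $G$ be the product of $\mathsf Z$ on source site $0$ and $\mathsf Z$ on output site $0$. We have shown that
$$
\langle G\rangle\ge5/7-4\eta.
$$

Now choose an integer $b$ with $2^{-b}\le\eta$. Let $\Pi_j$ be the projection onto the basis words on $[L,(b+2)L]$ which are not constant and whose first change of symbol, from $i-1$ to $i$, has $i\equiv-j\pmod L$. Put
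$$
G'=\sum_{j=0}^{L-1}\mathsf X^{\otimes I_j}\otimes\Pi_j.
$$
The $\Pi_j$ are mutually orthogonal and $0\in I_j\subset(-L,L)$. So $G'$ is a Hermitian contraction which anticommutes with $\mathsf Z$ at position $0$.

In the source, a change of symbol reveals $j$, and one occurs in $[L,(b+2)L]$ with probability at least $1-2^{-b}$. Also $\mathsf X^{\otimes L}$ fixes the state of a block. Thus $G'$ has mean at least $1-\eta$ in the source. Applied to the outputs, it therefore satisfies $\langle G'\rangle\ge5/7-\eta$.

The Hermitian contractions $G$ and $G'$ anticommute, so $(G+G')^2\le2$. Hence $10/7-5\eta\le\sqrt2$, which is false for small $\eta$. This proves Theorem~\ref{thm:no}.

\section{Forward Estimation for Stationary Quantum Sources}

Logarithms are natural unless a base is shown. Let $S$ denote von Neumann entropy, and let $S(C|B)=S(BC)-S(B)$. Put $S_n=S(\rho_n)$, $S_0=0$ and $h_n=S_{n+1}-S_n$. By strong subadditivity and stationarity, $h_n$ is nonincreasing. It is nonnegative, since otherwise $S_n$ would become negative, and $h_0\le\log d$.

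A {\it forecast at time $n$} is a channel $\Lambda_n$ from $n$ sites to $n+1$ sites. It has to act on the sites received, since the next site may be entangled with them. To prevent it from merely replacing the data, we test it against a witness. A {\it witness} is a finite-dimensional system $R$, in a joint state $\rho_{R,n+1}$ with the sites $1,\dots,n+1$ which extends $\rho_{n+1}$, such that
$$
S(\mbox{site }n+1\mid R,\mbox{ sites }1,\dots,n)=h_n.
$$
Thus $R$ may be correlated with the data, but it adds no information about the next site. The {\it loss} of the forecast is
$$
L_n=\sup_R\ -\log F\bigl(\rho_{R,n+1},(\id_R\otimes\Lambda_n)(\rho_{R,n})\bigr).
$$

For a classical source $\{X_t\}$, a copy of $X_1^n=(X_1,\dots,X_n)$ is a witness. Let $f_n(a|x)$ be the probability that the new site shows $a$ when the input is the basis word $x$. Measure the witness and the new site, and use $2(1-\sqrt F)\le-\log F$. This gives
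\begin{equation}\label{eq:classical}
E\sum_a\Bigl(\sqrt{f_n(a|X_1^n)}-\sqrt{P(X_{n+1}=a|X_1^n)}\Bigr)^2\le L_n.
\end{equation}
So along any times at which the losses are summable, $f_n$ estimates the conditional probability almost surely consistently.

We need the recovery theorem of Junge, Renner, Sutter, Wilde and Winter \cite[Remarks 2.2 and 2.4]{JRSWW}. Apply it to the partial trace over $C$, with reference state the tensor product of $\xi_{BC}$ and the maximally mixed state on $A$. It then reads as follows. For every positive definite state $\xi_{BC}$ there is a channel $\mathcal R$ from $B$ to $BC$ such that, for every finite-dimensional $A$ and every state $\rho_{ABC}$,
\begin{multline}\label{eq:recovery}
-\log F\bigl(\rho_{ABC},(\id_A\otimes\mathcal R)(\rho_{AB})\bigr)\\
\le-\tr\rho_{BC}\log\xi_{BC}+\tr\rho_B\log\xi_B-S(C|AB)_\rho.
\end{multline}

Here is the forecast at time $n\ge1$. Put $N=n+1$, $k=k(n)=\max(1,\lfloor\frac14\log_dN\rfloor)$ and $D=d^k$, and write $N=qk+r$ with $0\le r<k$. Take the normalized projection onto the symmetric subspace of $(\mathbb C^D\otimes\mathbb C^D)^{\otimes q}$, and trace out the second factor of every pair. Call the result $\zeta$. The symmetric subspace has dimension at most $(q+1)^{D^2}$ and contains a purification of every tensor power. So, as in \cite{CKR},
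\begin{equation}\label{eq:definetti}
\sigma^{\otimes q}\le(q+1)^{D^2}\zeta\qquad\mbox{for every state $\sigma$ on $\mathbb C^D$.}
\end{equation}
In particular $\zeta$ is positive definite.

Let $\xi$ be $\zeta$ followed by $r$ maximally mixed sites, and let $\xi_m$ be its marginal on the first $m$ sites. Let $\mathcal R_m$ be the channel in (\ref{eq:recovery}) for the state $\xi_{m+1}$, with $C$ its last site. The forecast $\Lambda_n$ picks $m$ uniformly from $\{0,\dots,n\}$ and applies $\mathcal R_m$ to the last $m$ sites received.

\begin{theorem}\label{thm:forecast}
For these forecasts, $L_n\to0$ for every stationary source. For every $\epsilon>0$ there is $n_*=n_*(d,\epsilon)$ such that, whenever $n_1\ge n_*$ and $n_{j+1}\ge2^{n_j^2}$ for all $j$, every stationary source satisfies
\begin{equation}\label{eq:sum}
\sum_{j=1}^\infty L_{n_j}\le\log d+\epsilon.
\end{equation}
Conversely, for every $n$ and every forecast at time $n$, there is a classical stationary source with $L_n\ge\log d$.
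\end{theorem}
{\sc Proof}
Put $c_m=-\tr\rho_m\log\xi_m$ and $c_0=0$. Apply (\ref{eq:recovery}) with $B$ the last $m$ sites received, $C$ the next site, and $A$ the remaining sites received together with a witness. By stationarity the right side equals $c_{m+1}-c_m-h_n$. Since $\sqrt F$ is concave in each argument, $-\log F$ is convex in each argument. Averaging over $m$ gives $L_n\le c_N/N-h_n$.

Use operator monotonicity of the logarithm in (\ref{eq:definetti}), and let $\sigma$ tend to $\rho_k$ through positive definite states. We get
$$
c_N\le qS_k+D^2\log(q+1)+r\log d.
$$
Hence $L_n\le S_k/k-h_n+g_n$, where
$$
g_n=\frac{d^{2k}\log(N+1)+k\log d}{N}=O\Bigl(\frac{\log N}{\sqrt N}\Bigr)
$$
does not depend on the source. For every $m\ge0$,
$$
\frac{S_k}k=\frac1k\sum_{i<k}h_i\le h_m+\frac mk\log d,
$$
and so
\begin{equation}\label{eq:step}
L_n\le h_m-h_n+\frac{m\log d}{k(n)}+g_n.
\end{equation}
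Letting $n\to\infty$ and then $m\to\infty$ shows that $L_n\to0$.

For (\ref{eq:sum}) take $n=n_j$ and $m=n_{j-1}$ in (\ref{eq:step}), with $n_0=0$. The entropy differences telescope to at most $\log d$. Since $k(n_{j+1})$ is at least a constant multiple of $n_j^2$, the other terms add up to at most $\sum_j(O(1/n_j)+g_{n_j})$. This is below $\epsilon$ when $n_1$ is large enough.

For the converse, let $a\in\mathbb Z_d$. Choose uniformly a word in $\mathbb Z_d^{n+1}$ whose letters sum to $a$, and repeat it periodically. This gives $d$ stationary sources. They have the same $\rho_n$, while their states $\rho_{n+1}$ have mutually orthogonal supports. The state $\Lambda_n(\rho_n)$ gives weight at most $1/d$ to one of these supports, and for that source $F\le1/d$ with the trivial witness. This proves Theorem~\ref{thm:forecast}.

\section{The Growth Rate of the Times}

Both constructions wait a long time. The next theorem bounds the delay for reproduction on both sides, and determines the sets of forecast times on which the total loss can be bounded uniformly.

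\begin{theorem}\label{thm:growth}
{\rm(a)} The reversing scheme of Theorem~\ref{thm:copy} has $t_n\le\exp\exp\exp(Cn)$, where $C$ depends only on $\epsilon$ and the measurement. On the other hand, suppose a scheme makes an arbitrary joint measurement on the first $t$ sites and prepares $2\ell$ sites from the outcome. If the result is within distance $1/2$ of $\rho_{2\ell}$ for every stationary source, or within distance $1/2$ of $\check\rho_{2\ell}$ for every stationary source, then $t+1\ge d^\ell/(16\ell)$.

\noindent
{\rm(b)} Let $\mathcal T$ be a nonrandom set of positive integers. There are forecasts for which $\sum_{n\in\mathcal T}L_n$ is bounded uniformly over all stationary sources if and only if
$$
\sup_n|\mathcal T\cap[n,2^n]|<\infty.
$$
\end{theorem}
{\sc Proof}
(a) The definition of $\ell_k$ gives $|\mathcal H_1|\cdots|\mathcal H_{k-1}|\le2^{\ell_k}$. Hence $s_k$, $Q_k$, $r_k$, $J_k$ and $\ell_{k+1}$ are all at most $C_1^{\ell_k}$ for a constant $C_1$. For $k\ge2$,
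$$
\log\lambda_k\le\log\lambda_{k-1}+\log(4\ell_k)+J_k\log r_k,
$$
so $\log\lambda_k\le C_2^{\ell_k}$ for a constant $C_2$. If $\ell_{k-1}<n\le\ell_k$, then $\ell_k\le C_1^n$ and $t_n=\lambda_k$. This gives the upper bound.

For the lower bound let $\psi$ be a unit vector in $\mathbb C^D$, $D=d^\ell$. Consider the source made of independent blocks of length $\ell$ in the state $\psi$, with a uniform offset. For $1\le j\le\ell$ let $P_j$ be the projection onto $\psi$ on the sites $j,\dots,j+\ell-1$. If the target is the reversed source, use the reflected vector in $P_j$.

Let $\Pi$ be the spectral projection of $\sum_jP_j$ for $[1/4,\infty)$. Then $\Pi\le4\sum_jP_j$ and $\|(1-\Pi)P_j(1-\Pi)\|\le1/4$ for each $j$. For every offset the target state is supported in the range of some $P_j$. So the target gives $\Pi$ probability at least $3/4$, and the prepared state gives it probability at least $1/4$.

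The first $t$ sites of the source can be made from $t$ copies of $\psi$. For uniformly random $\psi$, a state prepared from a measurement on $t$ copies has mean overlap at most $(t+1)/(t+D)$ with $\psi$ \cite{BM}. Hence $1/4\le4\ell(t+1)/(t+D)$, and the bound follows.

\medskip
\noindent
(b) Suppose the supremum is $K<\infty$, and list $\mathcal T$ as $v_1<v_2<\cdots$. Then $v_{i+K}>2^{v_i}$, so $v_{i+2K}>2^{v_i^2}$ once $v_i\ge4$. Apart from finitely many points, $\mathcal T$ is therefore covered by $2K$ sequences to which (\ref{eq:sum}) applies. Each remaining point costs at most $\log d+g_n$, by (\ref{eq:step}) with $m=0$.

Now suppose the supremum is infinite. For large $n$ the interval $[n,2^n]$ is covered by two intervals of the form $[m,2^{m/4}]$ with $m\ge n$. So there are arbitrarily large $n$ for which $\mathcal T_n=\mathcal T\cap[n,2^{n/4}]$ has arbitrarily many points.

Put $p=\lfloor2^{n/4}\rfloor+1$, so that $p\ge2n$ for large $n$. Choose a word $w$ uniformly from $\mathbb Z_d^p$, and let $P_w$ be the classical source which repeats $w$ with a uniform phase. Two cyclic subwords of length $n$ at different positions agree with probability $d^{-n}$. Indeed, the $n$ equations between letters form no cycle, because $n\le p/2$. So with probability at least $1-p^2d^{-n}\ge3/4$ all these subwords are distinct. Call such a $w$ good.

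For $v\in\mathcal T_n$ let $a_v(w)$ be the mean of $f_v(X_{v+1}|X_1^v)$ under $P_w$. If $w$ is good, then $X_1^v$ determines $X_{v+1}$. Using a copy of the data as witness, we get $L_v\ge-\log a_v(w)\ge1-a_v(w)$. Averaged over $w$, the symbols $X_1,\dots,X_{v+1}$ are independent and uniform, since $v<p$. So $a_v(w)$ has mean $1/d$, and
$$
E\Bigl[1_{\{w\ {\rm good}\}}\sum_{v\in\mathcal T_n}(1-a_v(w))\Bigr]\ge\Bigl(\frac34-\frac1d\Bigr)|\mathcal T_n|\ge\frac{|\mathcal T_n|}4.
$$
Some source $P_w$ therefore has total loss at least $|\mathcal T_n|/4$. This proves Theorem~\ref{thm:growth}.

\bigskip
\noindent
The necessity in part (b) uses only classical sources, so quantum sources require no sparser forecast times than classical ones. We have not determined the optimal delay in part (a), nor whether Theorem~\ref{thm:no}(a) holds for $d=2$ and $d=3$.

\begin{thebibliography}{99}

\bibitem{Bailey} D. H. Bailey, {\it Sequential Schemes for Classifying and Predicting Ergodic Processes}, Ph.D. thesis, Stanford University, 1976.

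\bibitem{Barnum} H. Barnum, C. M. Caves, C. A. Fuchs, R. Jozsa and B. Schumacher, Noncommuting mixed states cannot be broadcast, {\it Phys. Rev. Lett.} 76 (1996), 2818--2821.

\bibitem{BM} D. Bru\ss\ and C. Macchiavello, Optimal state estimation for $d$-dimensional quantum systems, {\it Phys. Lett. A} 253 (1999), 249--251.

\bibitem{CFS} C. M. Caves, C. A. Fuchs and R. Schack, Unknown quantum states: the quantum de Finetti representation, {\it J. Math. Phys.} 43 (2002), 4537--4559.

\bibitem{CKR} M. Christandl, R. K\"onig and R. Renner, Postselection technique for quantum channels with applications to quantum cryptography, {\it Phys. Rev. Lett.} 102 (2009), 020504.

\bibitem{Cover} T. M. Cover, Open problems in information theory, in {\it 1975 IEEE Joint Workshop on Information Theory}, IEEE Press, 1975, 35--36.

\bibitem{Drucker} A. Drucker, High-confidence predictions under adversarial uncertainty, {\it ACM Trans. Comput. Theory} 5 (2013).

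\bibitem{FKMO} O. Fawzi, R. Kueng, D. Markham and A. Oufkir, Learning properties of quantum states without the IID assumption, {\it Nature Communications} 15 (2024).

\bibitem{HJW} Y. Han, T. Jiang and Y. Wu, Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes, arXiv:2404.15454, 2024.

\bibitem{HHS} T. Hiroka, M.-H. Hsieh and Y. Shirakawa, Universal inductive inference of quantum states, arXiv:2609.36912, 2026.

\bibitem{JRSWW} M. Junge, R. Renner, D. Sutter, M. M. Wilde and A. Winter, Universal recovery maps and approximate sufficiency of quantum relative entropy, {\it Ann. Henri Poincar\'e} 19 (2018), 2955--2978; arXiv:1509.07127.

\bibitem{KF} S. M. Kakade and D. P. Foster, Deterministic calibration and Nash equilibrium, {\it J. Comput. System Sci.} 74 (2008), 115--130.

\bibitem{KY} A. Kaltchenko and E.-H. Yang, Universal compression of ergodic quantum sources, arXiv:quant-ph/0302174, 2003.

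\bibitem{Morvai} G. Morvai, Guessing the output of a stationary binary time series, in {\it Foundations of Statistical Inference}, Physica, Heidelberg, 2003, 207--215.

\bibitem{MW03} G. Morvai and B. Weiss, Forecasting for stationary binary time series, {\it Acta Appl. Math.} 79 (2003), 25--34.

\bibitem{MW05} G. Morvai and B. Weiss, Limitations on intermittent forecasting, {\it Statist. Probab. Lett.} 72 (2005), 285--290.

\bibitem{MYA} G. Morvai, S. Yakowitz and P. Algoet, Weakly convergent nonparametric forecasting of stationary time series, {\it IEEE Trans. Inform. Theory} 43 (1997), 483--498.

\bibitem{Ornstein} D. S. Ornstein, Guessing the next output of a stationary process, {\it Israel J. Math.} 30 (1978), 292--296.

\bibitem{QV} M. Qiao and G. Valiant, A theory of selective prediction, in {\it Proceedings of the Conference on Learning Theory}, 2019.

\bibitem{Ryabko} B. Ya. Ryabko, Prediction of random sequences and universal coding, {\it Problems Inform. Transmission} 24 (1988), 87--96.

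\bibitem{Watrous} J. Watrous, {\it The Theory of Quantum Information}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
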